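\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,algpseudocode}
\usepackage[skip=8pt plus1pt]{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\Q}{\widetilde{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\CPI}{C_{\mathrm{PI}}}
\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\Rout}{R_{\mathrm{out}}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mw}{\operatorname{minwidth}}
\newcommand{\covn}[1]{\|\mathrm{Cov}(#1)\|_{\mathrm{op}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
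\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Short Proofs for Constrained and Composite Sampling\\ with the Proximal Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dang and Liang sample constrained and composite log-concave distributions by running the proximal sampler on an epigraph. We give short proofs of their contraction theorem and of their iteration, oracle and proposal bounds, for the same algorithms and parameters.

First, we treat the two half-steps of the sampler as one operation, in which the target and Lebesgue measure trade places. A single application of the chain rule then shows that $e^{\cR_q}-1$ contracts geometrically under a Poincar\'e inequality, where $\cR_q$ is the R\'enyi divergence of order $q\ge2$. This implies both the $\chi^2$ and the R\'enyi bounds. It needs no reversed diffusion, optimal control or moment condition.

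Second, we bound the number of rejection proposals for both sampling problems by one lemma, whose proof uses Tonelli's theorem in place of surface integrals. Its hypothesis is checked by a dilation in the constrained case and by a translation in the composite case.

{\bf Key words.} Proximal sampler, R\'enyi divergence, Poincar\'e inequality, epigraph lifting, rejection sampling.
\end{abstract}

\section{Introduction}

This paper simplifies the proofs of the main results of Dang and Liang \cite{DL} on constrained and composite log-concave sampling. Theorem numbers from \cite{DL} refer to its November 2026 revision.

\textbf{Problem formulation.}
Let $f,h$ be convex functions and $K\subset\R^d$ a convex body. The constrained target is $\nu\propto e^{-f}\mathbf 1_K$, and the composite target is $\tilde\nu\propto e^{-f-h}$. For any $a,b>0$, they are the $x$-marginals of
\begin{align}
\pi(x,t)&\propto e^{-at}\mathbf 1_Q, & Q&=\{(x,t): x\in K,\ f(x)\le at\},\label{eq:lift}\\
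\tilde\pi(x,s,t)&\propto e^{-bt}\mathbf 1_{\Q}, & \Q&=\{(x,s,t): h(x)\le as,\ f(x)+as\le bt\}.\label{eq:lift2}
\end{align}
These lifted laws are sampled with the proximal sampler of Lee, Shen and Tian \cite{LST}. For a density $\pi$ on $\R^n$ and a step size $\eta>0$, one iteration draws
\begin{equation}\label{eq:ps}
y_k\sim\mathcal N(x_k,\eta I_n),\qquad
x_{k+1}\sim\pi^{X|Y}(x\,|\,y_k)\propto\pi(x)\,e^{-\|x-y_k\|^2/(2\eta)}.
\end{equation}
The second draw is the restricted Gaussian oracle (RGO). In \cite{DL} it is realized by rejection sampling around an approximate projection, which is computed by cutting planes.

\textbf{Contributions.}
We prove the five theorems that make up the main results of \cite{DL}, without using any lemma of that paper.

\emph{Proximal sampler analysis.}
Theorem~\ref{thm:main} strengthens \cite[Theorem~3.1]{DL} and removes its moment and higher integrability assumptions. The idea is that the stationary density of $(x_k,y_k)$ is a symmetric Gaussian kernel multiplied by $\pi$ in one variable and by $1$ in the other. Exchanging $\pi$ and $1$ exchanges the half-steps, so one calculation covers both.

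\emph{Constrained sampling.}
Theorems~\ref{thm:c-outer} and~\ref{thm:c-rgo} are \cite[Theorems~4.1 and~4.4]{DL}. Suppose that $f$ is $L$-Lipschitz and that $K$ has inner and outer radii $\Rin,\Rout$. From an $M$-warm start, R\'enyi error $\varepsilon$ of order $q\ge1$ is reached in
\[
\widetilde\cO\left(q\left[\frac{(L\Rout+d)^2}{\Rin^2}\covn\nu+d\right]\log\frac M\varepsilon\right)
\]
iterations. On average, an iteration costs $\widetilde\cO(d)$ oracle calls and $\cO(M)$ proposals.

\emph{Composite sampling.}
Theorems~\ref{thm:d-outer} and~\ref{thm:d-rgo} give \cite[Theorems~5.1 and~5.3]{DL}. If $f,h$ have Lipschitz constants $L_f,L_h$, the same bounds hold for $\tilde\nu$, with $1+L_f^2+L_h^2$ as the coefficient of the covariance.

\textbf{Comparison to existing works.}

\underline{Contraction:} the rates in Theorem~\ref{thm:main}(a),(b) are due to Chen, Chewi, Salim and Wibisono \cite[Theorem~4]{CCSW}, and so is the plan of combining a dissipation identity with a Poincar\'e inequality. Their proof constructs a backward heat flow by a Doob transform, proves separate identities for the two flows, and treats $\chi^2$ and two R\'enyi regimes in turn. Regularity is a further task: the forward identity is justified in \cite{KO} under a fourth moment condition, and nonsmooth targets are handled in \cite{KVZ,KV25}. The proof in \cite{DL} reaches the same two flows through Schr\"odinger bridges and optimal control, and then applies Otto calculus. Ours has one identity and one linear differential inequality. Regularity is immediate, because we differentiate only Gaussian averages of functions with bounded derivatives.

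Several ingredients are borrowed. Semigroup interpolation is a standard device \cite{BGL}, and the densities $m_t$ below form an entropic interpolation \cite{Leonard}. Lemma~\ref{lem:pi} combines observations from \cite{Chafai,VW}. The half-steps are known to act as adjoint operators \cite{KP,KV25z}, so an operator norm bound passes from one to the other, as in \cite{YGC}. For $\chi^2$ alone there are short direct arguments \cite{AP,CLY}, which we do not improve upon; see Remark~\ref{rem:chi}. The R\'enyi bound (b) is not an operator norm bound, and those arguments do not give it.

\underline{RGO implementation:} the algorithms are those of \cite{DL}, which builds on \cite{DL25}; the exponential lifting also appears in \cite{KV25}. Like \cite{KVZ,DL}, we average the number of proposals under the stationary law and use the growth of parallel sets. The proof in \cite{DL} goes through a second proposal potential, enclosing sets, the co-area formula and an integration by parts, once for each sampling problem. Lemma~\ref{lem:proposals} and two affine inclusions replace these steps. The covariance estimates follow \cite{KV26,DL}, and the cutting-plane estimates are condensed from \cite{DL}. For these we quote three published results that \cite{DL} also quotes. None of the three enters Theorem~\ref{thm:main} or Lemma~\ref{lem:proposals}.

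\textbf{Organization.}
After fixing notation in Section~\ref{sec:notation}, we prove the contraction theorem in Section~\ref{sec:outer}. Section~\ref{sec:constrained} treats constrained sampling, Section~\ref{sec:composite} treats composite sampling, and Section~\ref{sec:conclusion} concludes. The quoted results are stated in Appendix~\ref{app}.

\section{Notation and Definitions}\label{sec:notation}

We write $B(x,r)$ for a closed Euclidean ball, $e_n$ for the last basis vector of $\R^n$, and $[r]_+=\max\{r,0\}$. Measures are identified with their densities, and integrals with no measure shown are Lebesgue integrals. Constants in $\cO(\cdot)$ are universal, logarithms inside it are read as at least $1$, and $\widetilde\cO(\cdot)$ hides logarithmic factors.

\textbf{Divergences.}
If $\rho=u\pi$, then $\cR_q(\rho\|\pi)=\frac1{q-1}\log\int u^q\pi$ for $q>1$, and $\chi^2=e^{\cR_2}-1$. The limit $\cR_1$ is the Kullback--Leibler divergence. The quantity $\cR_q$ is nondecreasing in $q$ and does not increase on passing to marginals. The law $\rho$ is $M$-warm for $\pi$ if $u\le M$.

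\textbf{Heat semigroup.}
Let $g_t$ be the density of $\mathcal N(0,tI_n)$, let $P_tv=v*g_t$, and let $P_0v=v$. For $v,v'\ge0$ we have $\int v'\,P_tv=\int v\,P_tv'$. The letter $\xi$ denotes a standard Gaussian vector. In $\R^m$, each of the events $\|\xi\|>2\sqrt m$ and $\xi_1<-\sqrt m$ has probability at most $e^{-m/2}$.

\textbf{Poincar\'e inequality.}
A law $\pi$ satisfies PI with constant $\CPI$ if $\Var_\pi(v)\le\CPI\E_\pi\|\nabla v\|^2$ for every bounded smooth $v$. By approximation, this extends to Lipschitz $v$. The law $\mathcal N(0,tI_n)$ satisfies PI with constant $t$.

\textbf{Sets and oracles.}
The parallel set of $S$ is $S_r=S+B(0,r)$, and $\mw(S)$ is the least width of a slab containing $S$. A separation oracle for $S$ confirms that a point lies in $S$ or returns a hyperplane separating it from $S$.

\section{Analysis of Proximal Sampler}\label{sec:outer}

Here $\pi$ is any probability density on $\R^n$, and $\rho_k^X,\rho_k^Y$ are the laws of $x_k,y_k$ in \eqref{eq:ps}. In \cite{DL} the same laws are described as solutions of two variational problems, following \cite[Theorem~10]{CCSW}. We do not need that description.

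\begin{theorem}\label{thm:main}
Let $\pi$ satisfy PI with constant $\CPI$, and fix $\eta>0$ and $q\ge2$. Write $R_k=\cR_q(\rho_k^X\|\pi)$ and $\kappa=(1+\eta/\CPI)^{-2/q}$. If $R_0<\infty$, then for all $k\ge0$,
\begin{equation}\label{eq:main}
e^{R_{k+1}}-1\le\kappa^2\,(e^{R_k}-1).
\end{equation}
In particular:
\begin{enumerate}[label=(\alph*)]
\item $\chi^2(\rho_{k+1}^X\|\pi)\le(1+\eta/\CPI)^{-2}\chi^2(\rho_k^X\|\pi)$;
\item $R_{k+1}\le\max\{R_k-\frac2q\log(1+\eta/\CPI),\,1\}$ if $R_k>1$, and $R_{k+1}\le\kappa R_k$ if $R_k\le1$.
\end{enumerate}
\end{theorem}

The proof is in Subsection~\ref{sec:contraction}. The later sections use the following consequence.

\begin{corollary}\label{cor:warm}
Let $\pi$ satisfy PI with constant $\CPI$, and let $\rho_0^X$ be $M$-warm for $\pi$. Then every $\rho_k^X$ is $M$-warm. For $q\ge1$, we have $\cR_q(\rho_k^X\|\pi)\le\varepsilon$ once
\begin{equation}\label{eq:iter}
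k\ge\frac{\max\{q,2\}}4\left(1+\frac{\CPI}\eta\right)\log\frac M\varepsilon.
\end{equation}
With $q=2$, this condition also gives $\chi^2(\rho_k^X\|\pi)\le\varepsilon$.
\end{corollary}

\begin{proof}
An iteration is a positive linear map that fixes $\pi$, so it preserves the inequality $\rho\le M\pi$. For $q\ge2$ we have $R_0\le\log M$, and \eqref{eq:main} gives $R_k\le e^{R_k}-1\le M\kappa^{2k}$. Now use $\log(1+x)\ge(1+1/x)^{-1}$. For $q<2$, use $\cR_q\le\cR_2$.
\end{proof}

\subsection{One identity for both half-steps}

Let $(\mu,\mu')$ be either $(\pi,1)$ or $(1,\pi)$. For a Borel function $u\ge0$, set $u_0=u$ and
\[
u_t=\frac{P_t(u\mu)}{P_t\mu}\quad(0<t\le\eta),\qquad
m_t=P_t\mu\cdot P_{\eta-t}\mu'\quad(0\le t\le\eta).
\]
Each half-step of \eqref{eq:ps} is the map $u\,m_0\mapsto u_\eta m_\eta$:
\begin{itemize}
\item For $(\pi,1)$ we have $m_t=P_t\pi$. If $\rho_k^X=u\,m_0$, then $\rho_k^Y=P_\eta(u\pi)=u_\eta m_\eta$.
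\item For $(1,\pi)$ we have $m_t=P_{\eta-t}\pi$. If $\rho_k^Y=u\,m_0$, then
\[
\rho_{k+1}^X(x)=\int\frac{\pi(x)g_\eta(x-y)}{P_\eta\pi(y)}\,u(y)P_\eta\pi(y)\D y=\pi(x)P_\eta u(x)=u_\eta(x)m_\eta(x).
\]
\end{itemize}
In both cases $m_t$ is a probability density, and $\int u_tm_t=\int u\,m_0$ by the symmetry of $P_t$.

\begin{lemma}\label{lem:identity}
Let $q\ge2$, let $u\ge0$ be bounded with $\int u\,m_0=1$, and put $F(t)=\int u_t^qm_t$. For $0<s<t\le\eta$, we have $F(s)\le F(0)$ and
\begin{equation}\label{eq:identity}
F(s)-F(t)=\frac{2(q-1)}q\int_s^t\left(\int\|\nabla u_r^{q/2}\|^2m_r\right)\mathrm{d}r.
\end{equation}
\end{lemma}

\begin{proof}
The functions $\phi_r=P_r\mu$ and $\psi_r=P_r(u\mu)$ are positive smooth solutions of the heat equation for $r>0$, and $0<u_r\le\|u\|_\infty$. Let $H_r=\phi_ru_r^q=\psi_r^q\phi_r^{1-q}$. For any first derivative $\partial$ in space or time, the chain rule gives
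\begin{align*}
\partial H_r&=qu_r^{q-1}\partial\psi_r-(q-1)u_r^q\,\partial\phi_r,\\
\nabla^2H_r&=qu_r^{q-1}\nabla^2\psi_r-(q-1)u_r^q\nabla^2\phi_r+q(q-1)\phi_ru_r^{q-2}\,\nabla u_r\nabla u_r^\top.
\end{align*}
Therefore
\[
\Big(\partial_r-\frac12\Delta\Big)H_r=-J_r,\qquad J_r=\frac{2(q-1)}q\,\phi_r\|\nabla u_r^{q/2}\|^2.
\]

These derivatives are bounded on $[s,\eta]\times\R^n$. Indeed,
\[
\phi_r(x)\nabla u_r(x)=\int\big(u(y)-u_r(x)\big)\nabla g_r(x-y)\mu(y)\D y,
\]
so $\phi_r\|\nabla u_r\|^2\le\|u\|_\infty^2\,\mu*(\|\nabla g_r\|^2/g_r)$ by Cauchy--Schwarz. The kernels $g_r$, $\nabla g_r$, $\nabla^2g_r$ and $\|\nabla g_r\|^2/g_r$ are bounded in $L^1$ and in $L^\infty$, uniformly for $r\in[s,\eta]$. Their convolutions with $\mu$ and $u\mu$ are thus bounded for either choice of $\mu$.

We may therefore differentiate under the Gaussian integral to get $\partial_r(P_{\eta-r}H_r)=-P_{\eta-r}J_r$. Hence, at every point of $\R^n$,
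\[
P_{\eta-s}H_s=P_{\eta-t}H_t+\int_s^tP_{\eta-r}J_r\D r.
\]
Also $H_s\le P_s(u^q\mu)$ by Jensen's inequality, so the left side is at most $P_\eta(u^q\mu)$. All terms are nonnegative. Integrating them against $\mu'$ and moving each semigroup onto $\mu'$ gives $F(s)\le F(0)<\infty$ and \eqref{eq:identity}.
\end{proof}

\subsection{Contraction via the Poincar\'e inequality}\label{sec:contraction}

The next lemma bounds the integrand in \eqref{eq:identity} from below.

\begin{lemma}\label{lem:pi}
Let $\pi$ satisfy PI with constant $\CPI$, and let $m=P_t\pi$ and $q\ge2$. If $v>0$ is bounded and smooth with $\int v\,m=1$, and $G=(\int v^qm)^{1/(q-1)}$, then
\[
(\CPI+t)\int\|\nabla v^{q/2}\|^2m\ \ge\ \Var_m(v^{q/2})\ \ge\ G^{q-2}(G-1).
\]
\end{lemma}

\begin{proof}
Put $V=v^{q/2}(X+\sqrt t\,\xi)$, where $X\sim\pi$ is independent of $\xi$. By tensorization of variance, $\Var V\le\E\Var(V\,|\,\xi)+\E\Var(V\,|\,X)$. Applying PI for $\pi$ to the first term and for the Gaussian to the second gives the first inequality. For the second, apply Jensen's inequality under the probability density $v\,m$:
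\[
\int v^{q/2}m=\int(v^{q-1})^{\frac{q-2}{2(q-1)}}\,v\,m\le G^{(q-2)/2}.\qedhere
\]
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:main}]
Consider either half-step, with input law $u\,m_0$, and suppose first that $u$ is bounded. Let
\[
G(t)=F(t)^{1/(q-1)}=\exp\cR_q(u_tm_t\|m_t)\ge1.
\]
Put $c(t)=\CPI+t$ for the first half-step and $c(t)=\CPI+\eta-t$ for the second. By Lemma~\ref{lem:identity}, $G$ is absolutely continuous on $[s,\eta]$ for every $s>0$. Since $F'=(q-1)G^{q-2}G'$, Lemmas~\ref{lem:identity} and~\ref{lem:pi} give
\[
G'(t)\le-\frac2{q\,c(t)}\,\big(G(t)-1\big)\qquad\text{for almost every }t.
\]
Integrate over $[s,\eta]$, use $G(s)\le G(0)$, and let $s\downarrow0$. For both half-steps $\int_0^\eta\mathrm{d}t/c(t)=\log(1+\eta/\CPI)$, so
\[
G(\eta)-1\le\kappa\,\big(G(0)-1\big).
\]
For unbounded $u$, apply this to $\min\{u,N\}/\int\min\{u,N\}\,m_0$ and let $N\to\infty$, using monotone convergence in numerator and denominator. The two half-steps together give \eqref{eq:main}.

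Part (a) is the case $q=2$. For (b), suppose first that $0<R_k\le1$; the case $R_k=0$ is immediate. The function $(e^r-1)/r^2$ decreases on $(0,1]$, because $r\le2(1-e^{-r})$ there. Thus $\kappa^2(e^{R_k}-1)\le e^{\kappa R_k}-1$, and \eqref{eq:main} gives $R_{k+1}\le\kappa R_k$.

If $R_k>1$, we may assume $1<R_{k+1}\le R_k$. Since $e^{-2r}(e^r-1)$ decreases on $[1,\infty)$,
\[
e^{2(R_{k+1}-R_k)}\le\frac{e^{R_{k+1}}-1}{e^{R_k}-1}\le\kappa^2,
\]
which is the remaining claim.
\end{proof}

\begin{remark}\label{rem:chi}
Up to a constant factor, Corollary~\ref{cor:warm} for $\varepsilon\le1$ needs only part (a), which has a known direct proof (see \cite{AP,CLY}). For bounded $v$ we have $\sqrt\eta\,\nabla P_\eta v(x)=\E[v(x+\sqrt\eta\,\xi)\xi]$, so Bessel's inequality gives $\eta\|\nabla P_\eta v\|^2\le P_\eta(v^2)-(P_\eta v)^2$. Integrating against $\pi$ and using PI yields
\[
\Var_{P_\eta\pi}(v)\ge(1+\eta/\CPI)\Var_\pi(P_\eta v).
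\]
This extends to $v\in L^2(P_\eta\pi)$ by density. The half-steps are adjoint, so (a) follows. For an $M$-warm law and $q\ge2$, Taylor's formula for $u^q$ at $u=1$ gives $\cR_q\le\frac q2M^{q-2}\chi^2$. As $\chi^2(\rho_0^X\|\pi)\le M-1$ and $\frac q2(M-1)\le M^{q/2}$, we get $R_k\le M^{2q}(1+\eta/\CPI)^{-2k}$. The sampling guarantees below can thus be obtained without any flow.
\end{remark}

\section{Constrained Sampling}\label{sec:constrained}

The assumptions of \cite{DL} for the target $\nu$ are as follows.
\begin{itemize}
\item[(A1)] $K$ is closed and convex, with $B(0,\Rin)\subseteq K\subseteq B(0,\Rout)$ and $\Rin>0$.
\item[(A2)] $f$ is convex and $L$-Lipschitz on $K$.
\item[(A3)] A law $\nu_0$ that is $M$-warm for $\nu$ is given.
\item[(A4)] We have a separation oracle for $K$, and evaluation and subgradient oracles for $f$.
\end{itemize}

\subsection{Iteration complexity for the lifted distribution}

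The sampler for $\pi$ in \eqref{eq:lift} starts at $(X,(f(X)+E)/a)$, where $X\sim\nu_0$ and $E\sim\mathrm{Exp}(1)$ are independent.

\begin{theorem}\label{thm:c-outer}
Assume (A1)--(A3) and let $a>0$. Then $\pi$ satisfies PI with
\[
\CPI=\cO\left(\log(d+1)\left[\covn\nu+\frac{d+1}{a^2}\right]\right).
\]
For any $\eta>0$, error $\varepsilon$ is reached after $\cO((1+\CPI/\eta)\log(M/\varepsilon))$ iterations in $\chi^2$, and after $\cO(q(1+\CPI/\eta)\log(M/\varepsilon))$ iterations in $\cR_q$, $q\ge1$.
\end{theorem}

\begin{proof}
If $(X,T)\sim\pi$, then $X\sim\nu$, and $E=aT-f(X)$ is an independent $\mathrm{Exp}(1)$ variable. Hence the starting law is $M$-warm for $\pi$, and Fact~\ref{fact:var} gives $\Var T\le(d+1)/a^2$. By Cauchy--Schwarz, any two random vectors satisfy
\begin{equation}\label{eq:cov}
\covn{(U,V)}\le\covn U+\covn V.
\end{equation}
Apply this to $(X,T)$, and then use Fact~\ref{fact:kls} and Corollary~\ref{cor:warm}.
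\end{proof}

\subsection{RGO implementation}

We state the rejection sampler of \cite{DL} in a form that also covers Section~\ref{sec:composite}. Let the target be proportional to $e^{-aw_n}$ on a closed convex set $Q\subset\R^n$, $n\ge2$, and let $\eta=a^{-2}$. Completing the square shows that one iteration from the state $w$ consists of
\begin{equation}\label{eq:z}
z=w+(\xi-e_n)/a,\qquad w'\sim\mathcal N(z,\eta I_n)|_Q.
\end{equation}
For a parameter $\delta>0$, put $\cP(v)=(\|v\|^2-2\delta\|v\|)/(2\eta)$.

\begin{algorithm}[H]
\caption{The RGO of \cite{DL}, with input $z$}\label{alg}
\begin{algorithmic}[1]
\State Use cutting planes to find $\tilde w\in Q$ with $\|\tilde w-z\|^2\le\dist(z,Q)^2+2\eta/n$.
\State Propose $w'$ from the radial density proportional to $e^{-\cP(w'-\tilde w)}$.
\State Accept with probability $\mathbf 1_Q(w')\exp\big(\cP(w'-\tilde w)+\cP(\tilde w-z)-\|w'-z\|^2/(2\eta)\big)$. On rejection, return to Step 2.
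\end{algorithmic}
\end{algorithm}

For the set $Q$ in \eqref{eq:lift} we have $n=d+1$, and we write $z=(y,z_n)$. Step 1 minimizes over $K$ the convex function
\[
\zeta(x)=\min_{t\ge f(x)/a}\|(x,t)-z\|^2=\|x-y\|^2+[f(x)/a-z_n]_+^2.
\]
It does so by Corollary~\ref{cor:cp}, with relative accuracy $\alpha=\min\{\eta/(nD),1/2\}$, where
\[
D=2\Rout^2+2\Rout(\Rout+\|y\|)+\frac{2\Rout L}a\,\theta,\qquad
\theta=\left[\frac{f(0)+L\Rout}a-z_n\right]_+.
\]
From the output $\tilde x$ it forms $\tilde w=(\tilde x,\max\{f(\tilde x)/a,z_n\})$.

\begin{theorem}\label{thm:c-rgo}
Assume (A1)--(A4), and take $a=(L\Rout+d)/\Rin$, $\eta=a^{-2}$ and $\delta=(1+L/a)\sqrt{2\eta/n}$. Then Algorithm~\ref{alg} is an exact RGO, and the following hold in every iteration.
\begin{itemize}
\item[(a)] \textbf{(oracle complexity)} Given $z$, Step 1 makes $\cO(d\log(d\gamma/\alpha))$ expected oracle calls, where $\gamma=\Rout/\mw(K)$. Moreover,
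\[
\Pr\left(\alpha\le\min\left\{\frac{\Rin^2}{36(d+1)\Rout^2(L\Rout+d)^2},\frac14\right\}\right)\le2e^{-d/2}.
\]
\item[(b)] \textbf{(proposal complexity)} The expected number of proposals is $\cO(M)$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:c-rgo}}

The following lemma contains the rejection analysis for both sampling problems. It is stated in the general setting of \eqref{eq:z}, with $Z(S)=\int_Se^{-aw_n}\D w$ and $0<Z(Q)<\infty$. We make no attempt to optimize its constant.

\begin{lemma}\label{lem:proposals}
If $2\eta/n\le\delta^2\le8\eta/n$, then Algorithm~\ref{alg} returns a sample of $\mathcal N(z,\eta I_n)|_Q$. Suppose also that the law of $w$ in \eqref{eq:z} is $M$-warm and that
\begin{equation}\label{eq:growth}
Z(Q_r)\le e^{5ar}Z(Q)\qquad\text{for all }r>0.
\end{equation}
Then the expected number of proposals is $\cO(M)$.
\end{lemma}

\begin{proof}
Multiplying all lengths by $a$, we may assume $a=\eta=1$.

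\underline{Step 1: exactness.} Let $p$ be the projection of $z$ onto $Q$. Every $w'\in Q$ satisfies
\[
\|w'-p\|^2+\|p-z\|^2\le\|w'-z\|^2.
\]
Taking $w'=\tilde w$ shows that $\|\tilde w-p\|\le\delta$. Since $\cP(v)\le\|v'\|^2/2$ whenever $\|v-v'\|\le\delta$, the same display gives $\cP(w'-\tilde w)+\cP(\tilde w-z)\le\|w'-z\|^2/2$ on $Q$. The acceptance probability is therefore at most $1$. Its product with the proposal density is proportional to $\mathbf 1_Q(w')g_1(w'-z)$, as required.

\underline{Step 2: cost.} Let $\ell(z)=\int_Qg_1(w'-z)\D w'$. Given $z$ and $\tilde w$, the number of proposals is geometric with mean
\[
N=\frac{e^{-\cP(\tilde w-z)}\,\E e^{\delta\|\xi\|}}{\ell(z)}.
\]
From $\delta\|\xi\|\le n\delta^2+\|\xi\|^2/(4n)$ we get $\E e^{\delta\|\xi\|}\le e^8(1-\frac1{2n})^{-n/2}\le\sqrt2\,e^8$. From $\delta\le2$ we get $-\cP(v)\le32-6\|v\|$. As $\tilde w\in Q$, it follows that
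\[
N\le C\,e^{-6\dist(z,Q)}/\ell(z)
\]
for a universal constant $C$. By warmness, the density of $z$ is at most
\[
\frac M{Z(Q)}\int_Qe^{-w_n}g_1(z+e_n-w)\D w=\frac M{Z(Q)}\,e^{-z_n-1/2}\,\ell(z).
\]
The factors $\ell(z)$ cancel. Writing $e^{-6\dist(z,Q)}=\int_0^\infty6e^{-6r}\mathbf 1_{Q_r}(z)\D r$, we conclude from Tonelli's theorem and \eqref{eq:growth} that
\[
\E N\le CM\int_0^\infty6e^{-6r}\,\frac{Z(Q_r)}{Z(Q)}\D r\le6CM.\qedhere
\]
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:c-rgo}]
Write $R=\Rout$. The choice of $a$ gives
\begin{equation}\label{eq:a}
L\le LR/\Rin\le a,\qquad d/R\le d/\Rin\le a.
\end{equation}

\underline{Part (a).} On $K$, the function $\zeta$ is Lipschitz with constant $2(R+\|y\|)+2L\theta/a$. Since $K$ has diameter at most $2R$, we get $\max_K\zeta-\min_K\zeta\le2D$. The oracles for $f$ supply values and subgradients of $\zeta$. Corollary~\ref{cor:cp} thus finds, at the stated cost, a point $\tilde x$ with $\zeta(\tilde x)-\min_K\zeta\le2\alpha D\le2\eta/n$. This is the requirement of Step 1, because $\zeta(\tilde x)=\|\tilde w-z\|^2$ and $\min_K\zeta=\dist(z,Q)^2$.

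Next, write $w=(x,t)\in Q$ and $\xi=(\xi',\xi_n)$ in \eqref{eq:z}. Since $at\ge f(x)\ge f(0)-LR$, the inequalities \eqref{eq:a} give
\[
\|y\|\le R+\frac Rd\|\xi'\|,\qquad
\theta\le2R+\frac Rd\big(1+[-\xi_n]_+\big),
\]
and hence
\begin{equation}\label{eq:D}
D\le R^2\Big(10+\frac2d\big(\|\xi'\|+[-\xi_n]_++1\big)\Big).
\end{equation}
With probability at least $1-2e^{-d/2}$, we have $\|\xi'\|\le2\sqrt d$ and $\xi_n\ge-\sqrt d$. Then $D\le18R^2$, so $\alpha\ge\min\{1/(18na^2R^2),1/2\}$. This is twice the threshold in the statement.

\underline{Part (b).} By \eqref{eq:a}, $\delta$ lies in the range of Lemma~\ref{lem:proposals}. The RGO is therefore exact, and all iterates are $M$-warm by Corollary~\ref{cor:warm}. It remains to check \eqref{eq:growth}. Fix $r>0$ and put $\lambda=1+r/\Rin$. We claim that
\[
(x,t)\mapsto(x/\lambda,\ t+3r)\quad\text{maps }Q_r\text{ into }Q.
\]
Take a point $(x+v,t+\sigma)$ with $(x,t)\in Q$ and $\|v\|,|\sigma|\le r$. Then $x'=(x+v)/\lambda$ is a convex combination of $x$ and $\Rin v/r$, so $x'\in K$. Also $\|x'-x\|\le r+rR/\Rin$. By \eqref{eq:a},
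\[
f(x')\le f(x)+2ar\le a(t+\sigma+3r),
\]
which proves the claim. Changing variables gives $Z(Q_r)\le\lambda^de^{3ar}Z(Q)\le e^{4ar}Z(Q)$.
\end{proof}

Taking expectations in \eqref{eq:D} gives $\E D\le18R^2$. By Jensen's inequality, the unconditional expected cost of Step 1 is then $\cO(d\log(a\Rout))$.

\section{Composite Sampling}\label{sec:composite}

For the target $\tilde\nu$, the assumptions of \cite{DL} are the following.
\begin{itemize}
\item[(B1)] $f,h:\R^d\to\R$ are convex.
\item[(B2)] $f$ is $L_f$-Lipschitz and $h$ is $L_h$-Lipschitz.
\item[(B3)] A law $\tilde\nu_0$ that is $M$-warm for $\tilde\nu$ is given.
\item[(B4)] We have a separation oracle for $\Q$.
\end{itemize}

\subsection{Iteration complexity for the double-lifted distribution}

The sampler for $\tilde\pi$ in \eqref{eq:lift2} starts at
\begin{equation}\label{eq:XST}
(X,S,T)=\left(X,\ \frac{h(X)+E_1}a,\ \frac{f(X)+h(X)+E_1+E_2}b\right),
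\end{equation}
where $X\sim\tilde\nu_0$ and $E_1,E_2\sim\mathrm{Exp}(1)$ are independent. Let $C_0$ be the constant in Fact~\ref{fact:kls}.

\begin{theorem}\label{thm:d-outer}
Assume (B1)--(B3), and let $a,b>0$ with $a^2\ge C_0L_h^2\log(d+1)$. Then $\tilde\pi$ satisfies PI with
\[
\CPI=\cO\left(\log(d+2)\left[\covn{\tilde\nu}+\frac1{a^2}+\frac{d+2}{b^2}\right]\right),
\]
and the iteration bounds of Theorem~\ref{thm:c-outer} hold with this constant.
\end{theorem}

\begin{proof}
Under $\tilde\pi$, the variables $X$, $aS-h(X)$ and $bT-f(X)-aS$ are independent, with laws $\tilde\nu$, $\mathrm{Exp}(1)$ and $\mathrm{Exp}(1)$. So $\tilde\pi$ is the law of \eqref{eq:XST} when $X\sim\tilde\nu$, and the starting law is $M$-warm. Fact~\ref{fact:kls}, applied to $\tilde\nu$ and the Lipschitz function $h$, gives $\Var S\le\covn{\tilde\nu}+a^{-2}$. Fact~\ref{fact:var} gives $\Var T\le(d+2)/b^2$. Now apply \eqref{eq:cov} twice, then Fact~\ref{fact:kls} to $\tilde\pi$, and finally Corollary~\ref{cor:warm}.
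\end{proof}

\subsection{RGO implementation}

Take $a=b$ and $n=d+2$, and run Algorithm~\ref{alg} on $\Q$. With $w$ and $z$ as in \eqref{eq:z}, set
\[
r_\loc=\|w-z\|,\qquad\Q_\loc=\Q\cap B(z,2r_\loc),\qquad\alpha=\min\left\{\frac\eta{2nr_\loc^2},\frac12\right\}.
\]
Almost surely $r_\loc>0$. Step 1 minimizes $\|\cdot-z\|^2$ over $\Q_\loc$ by Corollary~\ref{cor:cp}, with relative accuracy $\alpha$.

\begin{theorem}\label{thm:d-rgo}
Assume (B1)--(B4), and take $a=b\ge\max\{L_f,L_h\}$, $\eta=a^{-2}$ and $\delta=\sqrt{2\eta/n}$. Then Algorithm~\ref{alg} is an exact RGO, and the following hold in every iteration.
\begin{itemize}
\item[(a)] \textbf{(oracle complexity)} Given $w$ and $z$, Step 1 makes $\cO(d\log((d+1)\gamma/\alpha))$ expected oracle calls, where $\gamma=2r_\loc/\mw(\Q_\loc)\le7$. Moreover,
\[
\Pr\left(\alpha\le\frac1{18(d+2)^2}\right)\le e^{-(d+2)/2}.
\]
\item[(b)] \textbf{(proposal complexity)} The expected number of proposals is $\cO(M)$.
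\end{itemize}
\end{theorem}

The choice $a=b=\max\{1,L_f,L_h,L_h\sqrt{C_0\log(d+1)}\}$ made in \cite{DL} satisfies the hypotheses of both theorems. The bound on $\gamma$ given there is $2+6\sqrt3$, which exceeds $7$.

\subsection{Proof of Theorem~\ref{thm:d-rgo}}

Both parts follow from one inclusion. With $v=(0,2,5)\in\R^d\times\R\times\R$,
\begin{equation}\label{eq:shift}
\Q_r+rv\subseteq\Q\qquad\text{for all }r>0.
\end{equation}
Indeed, on $\Q_r$ the Lipschitz bounds give $h(x)-as\le2ar$ and $f(x)+as-at\le3ar$. Adding $rv$ lowers these two expressions by exactly $2ar$ and $3ar$.

\underline{Part (a).} Since $w\in\Q$, the projection of $z$ onto $\Q$ lies in $\Q_\loc$. The objective varies by at most $4r_\loc^2$ on $\Q_\loc$, so the error is at most $4\alpha r_\loc^2\le2\eta/n$, as Step 1 requires. Corollary~\ref{cor:cp} gives the number of calls.

To bound $\gamma$, take $r=r_\loc/7$. By \eqref{eq:shift}, the ball $B(w+rv,r)$ lies in $\Q$. As $\|v\|<6$, it also lies in $B(w,r_\loc)\subseteq B(z,2r_\loc)$. Hence $\mw(\Q_\loc)\ge2r_\loc/7$, that is, $\gamma\le7$.

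Finally, $r_\loc^2=\eta\|\xi-e_n\|^2$. With probability at least $1-e^{-n/2}$ we have $\|\xi\|\le2\sqrt n$. Then $r_\loc^2<9n\eta$, and so $\alpha>1/(18n^2)$.

\underline{Part (b).} By \eqref{eq:shift}, $Z(\Q_r)=e^{5ar}Z(\Q_r+rv)\le e^{5ar}Z(\Q)$. Lemma~\ref{lem:proposals} gives exactness, Corollary~\ref{cor:warm} gives warmness of every iterate, and the lemma then bounds the number of proposals. \qed

Since $\E r_\loc^2=(n+1)\eta$, Jensen's inequality also bounds the unconditional expected cost of Step 1 by $\cO(d\log(d+1))$.

\section{Conclusions}\label{sec:conclusion}

The guarantees of \cite{DL} rest on two short arguments. The half-steps of the proximal sampler obey the same heat identity, and under a Poincar\'e inequality that identity becomes a linear differential inequality for $e^{\cR_q}-1$. The cost of rejection sampling is bounded by a Laplace transform of the weighted volumes of parallel sets, and for each epigraph one affine map controls these volumes.

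\appendix

\section{General Results}\label{app}

The first two facts are used only for the Poincar\'e constants in Theorems~\ref{thm:c-outer} and~\ref{thm:d-outer}. The third is the guarantee of the subroutine called in Step 1 of Algorithm~\ref{alg}.

\begin{fact}[Klartag \cite{Klartag}]\label{fact:kls}
There is a universal constant $C_0$ such that every log-concave probability density $\mu$ on $\R^m$ satisfies PI with constant $C_0\log(m+1)\covn\mu$.
\end{fact}

\begin{fact}[{Nguyen, Wang; see \cite[Theorem~2.3]{FMW}}]\label{fact:var}
If $X$ has a log-concave density $\mu$ on $\R^m$, then $\Var(\log\mu(X))\le m$.
\end{fact}

\begin{fact}[{\cite{Vaidya}, \cite[Part~I]{LSW}}]\label{fact:cp}
Let $0<r<R$, and let a cube of side $2R$ in $\R^m$ be given. Suppose that each query $x$ is answered by a half-space $\{x':\langle g,x'-x\rangle\le0\}$ with $g\ne0$. After $\cO(m\log(mR/r))$ expected queries of the cutting-plane method, the intersection of the cube with the half-spaces received contains no ball of radius $r$.
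\end{fact}

We use the standard optimization form of this guarantee (compare \cite[Theorem~42]{LSW}). The deduction is included to show that the output is feasible.

\begin{corollary}\label{cor:cp}
Let $S\subset\R^m$ be a convex body with a separation oracle, contained in a known ball of radius $R$. Let $\zeta$ be continuous and convex on $S$, with evaluation and subgradient oracles. For $0<\alpha\le1/2$, one can find $\tilde x\in S$ with
\[
\zeta(\tilde x)\le\min_S\zeta+\alpha\Big(\max_S\zeta-\min_S\zeta\Big)
\]
using $\cO(m\log(m\gamma/\alpha))$ expected oracle calls, where $\gamma=R/\mw(S)$.
\end{corollary}

\begin{proof}
Apply Fact~\ref{fact:cp} with $r=\alpha\mw(S)/(m+1)$. Answer a query outside $S$ by separation, and a query in $S$ by a subgradient, stopping if that subgradient is zero. Return the best query in $S$.

Let $x_*$ minimize $\zeta$. By convexity, every point of $S'=x_*+\alpha(S-x_*)\subseteq S$ meets the required bound. If no feasible query met it, then $S'$ would lie in every half-space received. But $S'$ contains a ball of radius $r$, because the centroid of a convex body is at distance at least $1/(m+1)$ times the minimal width from every supporting hyperplane. This contradicts Fact~\ref{fact:cp}.
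\end{proof}

\end{document}
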